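# A SHORT PROOF OF THE GRADIENT FORMULA FOR THE PROBLEM OF COVERING A REGION WITH BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgin, Laurain, Massambone, and Santana computed the gradient of the area that a union of identical disks leaves uncovered in a planar region. Their proof assumes regularity and transversality, and builds bi-Lipschitz mappings between the original and the perturbed domains. We prove their formula without any mapping: the balls are replaced by the perturbed ones one at a time, and each replacement is measured in polar coordinates. The argument gives Fréchet differentiability in every dimension $d\ge2$, for unequal radii and for any Borel region of finite volume. It requires only that the balls be pairwise distinct and that the boundary of their union meet the boundary of the region in a set of zero surface measure. Independently, under a $C^2$ transversality assumption, we recover the bi-Lipschitz mappings for open regions as the flow of a vector field.

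**Keywords:** Covering problem, union of balls, shape derivatives, polar coordinates.

**AMS subject classification:** 49Q10, 49Q12, 52C17

## 1. Introduction.

A region $A$ can be covered with $m$ identical balls of small radius by minimizing the radius under the constraint that the uncovered volume $G$ vanish. Gradient-based methods then need the derivatives of $G$ with respect to the centers and the radius. Birgin, Laurain, Massambone, and Santana [2] proved that, for nondegenerate configurations in the plane, these derivatives are integrals over the arcs that lie in $A$ and are not hidden by other balls. The purpose of this work is to give a short proof of their theorem.

In [2] the boundary of the covered set is split into arcs, and the splitting is shown to be stable. The endpoints of the arcs are followed with the implicit function theorem. The resulting boundary map is extended by Kirszbraun's theorem, and its image is identified by the Jordan curve theorem. A change of variables and the divergence theorem for Lipschitz domains then give the formula. The radius and the centers require separate constructions. This approach is extended to second derivatives in [3] and to minimization diagrams in [4].

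Several related formulae are older. In [7] the volume of a union of balls, with no region $A$, is differentiated with respect to the centers. In [5] the area of a union of disks is differentiated with respect to centers and radii. In [13] integrals over sets given by inequalities are treated. The closest earlier result is [6, Thm. 2.2], which contains the derivative with respect to distinct centers for a density on a convex polygon. It is obtained from Voronoi cells and a transport formula for piecewise smooth families of star-shaped sets. For a discontinuous density such as the indicator of $A$, an additional hypothesis is needed; see Example 3.4.

In the present work, no arcs, vertices, or cells are followed. We use only a telescoping sum, polar coordinates, and the continuity of a finite measure along decreasing sets. The hypotheses are that the balls are distinct and that the boundary of their union meets $\partial A$ in a null set. The individual ideas are not new. Differentiating a volume through the thin layer between two boundaries underlies the differentiation of sets in [10] and the dilation calculus of [8, 1]. The latter is applied in [15] to intersections of domains with piecewise linear level-set functions, one of which is perturbed. Integration along rays is a standard way of differentiating probability functions [14]. Our contribution is to combine these ideas so that all boundary intersections fall into one negligible error term, and their geometry never has to be examined.

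Section 2 states the problem and the theorem of [2]. Section 3 contains the complete proof and a discussion of singular cases. The mappings of [2] are of interest in themselves, so Section 4 gives a short construction of them under a transversality assumption; it is not used in Section 3. Section 5 concludes.

**Notation.** We write $B(x,r)$ for an open Euclidean ball, $\chi_\omega$ for the indicator of a set $\omega$, and $\partial\omega$ for its topological boundary. Lebesgue measure is denoted by $\mathrm{Vol}$, and $(d-1)$-dimensional Hausdorff measure by $\sigma$. Thus $\sigma$ is arc length when $d=2$. The distance to the empty set is $+\infty$.

## 2. The continuous problem.

Let $d\ge2$ and let $A\subset\mathbb R^d$ be a Borel set of finite volume. Given centers $\boldsymbol x=\{x_i\}_{i=1}^m$ and positive radii $\boldsymbol r=\{r_i\}_{i=1}^m$, set $B_i:=B(x_i,r_i)$, $S_i:=\partial B_i$, and

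$$\Omega=\Omega(\boldsymbol x,\boldsymbol r):=\bigcup_{i=1}^mB_i,\qquad G(\boldsymbol x,\boldsymbol r):=\mathrm{Vol}(A\setminus\Omega),\qquad \mathcal A_i:=S_i\cap\partial\Omega\cap A. \tag{2.1}$$

The outward normal to $B_i$ is $\nu_i(z):=(z-x_i)/r_i$. Since $\Omega$ is open and $S_i\subset\overline\Omega$, a point of $S_i$ belongs to $\partial\Omega$ exactly when it lies in no $B_j$ with $j\ne i$.

When all radii equal $r$ we write $G(\boldsymbol x,r)$. The covering problem is to minimize $r$ subject to $G(\boldsymbol x,r)=0$. The theorem of [2] states that

$$\nabla G(\boldsymbol x,r)=-\left(\int_{\mathcal A_1}\nu_1\,d\sigma,\ \dots,\ \int_{\mathcal A_m}\nu_m\,d\sigma,\ \sigma(\partial\Omega\cap A)\right)^{\!\top} \tag{2.2}$$

when $d=2$, $A$ is open and bounded, and the following conditions hold [2, Assumptions 3.1, 3.7, 3.9]:

- **(H1)** The centers are distinct, no two circles are tangent, and no three circles share a point.
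- **(H2)** The sets $\Omega$ and $A$ are compatible.
- **(H3)** For each $i$, the sets $B_i$ and $A\setminus\bigcup_{j\ne i}B_j$ are compatible.

Here two sets are *compatible* if they and their nonempty intersection are Lipschitz domains, and their boundaries meet at finitely many points, near which both are smooth and cross transversally.

## 3. Proof of differentiability of $G$.

We keep only a small part of these hypotheses.

**Assumption 3.1.** (i) The balls $B_1,\dots,B_m$ are pairwise distinct. (ii) $\sigma(\partial\Omega\cap\partial A)=0$.

Condition (H1) implies (i). Condition (H2) makes $\partial\Omega\cap\partial A$ finite and therefore implies (ii). Hence Theorem 3.2 below contains the theorem of [2].

The idea of the proof is as follows. When $B_i$ is perturbed, each point of $S_i$ is displaced along its ray by approximately $\delta r_i+\delta x_i\cdot\nu_i$. For most rays, the short segment swept out counts entirely if it starts in $\mathcal A_i$, and does not count at all otherwise. The remaining rays have total measure tending to zero, so they do not contribute at first order.

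### 3.1. Derivative of $G$ with respect to the centers and the radii.

**Theorem 3.2.** *Under Assumption 3.1, $G$ is Fréchet differentiable at $(\boldsymbol x,\boldsymbol r)$, and*

$$\partial_{x_i}G=-\int_{\mathcal A_i}\nu_i\,d\sigma,\qquad \partial_{r_i}G=-\sigma(\mathcal A_i),\qquad i=1,\dots,m. \tag{3.1}$$

*If moreover all radii equal $r$, then $G(\boldsymbol x,r)$ is differentiable at this configuration and (2.2) holds.*

*Proof.* Let $B_i':=B(x_i+\delta x_i,r_i+\delta r_i)$ and $\varepsilon:=\max_i(\|\delta x_i\|+|\delta r_i|)$, with $0<\varepsilon<\min_ir_i$. The constants in $O(\cdot)$ depend only on $d$ and $\boldsymbol r$.

*Step 1: one ball at a time.* Replace $B_i$ by $B_i'$ successively for $i=1,\dots,m$. The $i$th replacement changes the uncovered set from $E_i\setminus B_i$ to $E_i\setminus B_i'$, where

$$E_i:=A\setminus\Big(\bigcup_{j<i}B_j'\cup\bigcup_{j>i}B_j\Big).$$

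Therefore

$$G(\boldsymbol x+\delta\boldsymbol x,\boldsymbol r+\delta\boldsymbol r)-G(\boldsymbol x,\boldsymbol r)=-\sum_{i=1}^m\Delta_i,\qquad \Delta_i:=\mathrm{Vol}(E_i\cap B_i')-\mathrm{Vol}(E_i\cap B_i). \tag{3.2}$$

*Step 2: polar coordinates.* Fix $i$. Since $x_i\in B_i'$, the ray from $x_i$ through $z\in S_i$ leaves $B_i'$ at a single point $z+h(z)\nu_i(z)$, and

$$\|(r_i+h)\nu_i-\delta x_i\|=r_i+\delta r_i.$$

The triangle inequality gives $|h|\le\varepsilon$, and squaring gives

$$h=\delta r_i+\delta x_i\cdot\nu_i+\frac{(\delta r_i)^2-\|h\nu_i-\delta x_i\|^2}{2r_i}=\delta r_i+\delta x_i\cdot\nu_i+O(\varepsilon^2). \tag{3.3}$$

In the polar coordinates $z+s\nu_i(z)$, with $z\in S_i$ and $s>-r_i$, the balls $B_i$ and $B_i'$ are described by $s<0$ and $s<h(z)$. The Jacobian is $(1+s/r_i)^{d-1}$, which is $1+O(\varepsilon)$ for $|s|\le\varepsilon$. Hence, with an oriented inner integral,

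$$\Delta_i=\int_{S_i}\int_0^{h(z)}\chi_{E_i}\big(z+s\nu_i(z)\big)\,ds\,d\sigma(z)+O(\varepsilon^2). \tag{3.4}$$

*Step 3: the integrand is constant on most rays.* Define

$$Z_i(\varepsilon):=\bigcup_{j\ne i}\{z\in S_i\mid \operatorname{dist}(z,S_j)\le2\varepsilon\}\ \cup\ \{z\in S_i\cap\partial\Omega\mid\operatorname{dist}(z,\partial A)\le\varepsilon\}.$$

As $\varepsilon\searrow0$, these closed subsets of $S_i$ decrease to $\bigcup_{j\ne i}(S_i\cap S_j)\cup(S_i\cap\partial\Omega\cap\partial A)$. Two distinct spheres meet in a $\sigma$-null set, so Assumption 3.1 yields $\sigma(Z_i(\varepsilon))\to0$. We claim that

$$\chi_{E_i}(y)=\chi_{\mathcal A_i}(z)\qquad\text{if } z\in S_i\setminus Z_i(\varepsilon)\text{ and }\|y-z\|\le\varepsilon. \tag{3.5}$$

For $j\ne i$, the number $\|z-x_j\|-r_j$ has absolute value greater than $2\varepsilon$. Replacing $z$ by $y$ changes it by at most $\varepsilon$, and so does replacing $B_j$ by $B_j'$. Thus

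$$z\in B_j\iff y\in B_j\iff y\in B_j'.$$

If $z\in B_j$ for some $j\ne i$, both sides of (3.5) vanish. Otherwise $z\in\partial\Omega$, and the two sides are $\chi_A(y)$ and $\chi_A(z)$. In that case $\operatorname{dist}(z,\partial A)>\varepsilon$, so the segment from $z$ to $y$ misses $\partial A$ and the two values agree. This proves (3.5).

By (3.5), the inner integral in (3.4) equals $\chi_{\mathcal A_i}(z)h(z)$ outside $Z_i(\varepsilon)$. On $Z_i(\varepsilon)$, both quantities are at most $\varepsilon$ in absolute value. Using (3.3), we obtain

$$\Delta_i=\int_{\mathcal A_i}(\delta r_i+\delta x_i\cdot\nu_i)\,d\sigma+O\big(\varepsilon^2+\varepsilon\,\sigma(Z_i(\varepsilon))\big).$$

The error is $o(\varepsilon)$, uniformly in the direction of the perturbation. With (3.2), this proves Fréchet differentiability and (3.1). Formula (2.2) follows by the chain rule, because the sets $\mathcal A_i$ have union $\partial\Omega\cap A$ and overlap only in null sets. ∎

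*Remark 3.3.* In [2, §3.4], the derivative with respect to a single center $x_i$ is derived from (H3) for that index alone. The proof above covers this statement too. If only $B_i$ moves, then $\Delta_j=0$ for $j\ne i$, the set $E_i=A\setminus\bigcup_{j\ne i}B_j$ is fixed, and $\mathcal A_i=S_i\cap E_i$. Then (3.5) is immediate with $Z_i(\varepsilon):=\{z\in S_i\mid\operatorname{dist}(z,\partial E_i)\le\varepsilon\}$. So (3.1) holds for this index whenever $\sigma(S_i\cap\partial E_i)=0$, and in particular under (H3).

### 3.2. Analysis of singular cases.

Assumption 3.1 allows tangent balls, any number of spheres through one point, and isolated contacts with corners or sides of $A$. In particular, tangencies and triple points, which require separate calculations in [2, Examples 3.10 and 3.11], need no special treatment. On the other hand, neither half of the assumption can be deleted, as the following versions of [2, Examples 3.13 and 3.12] show.

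Let $d=2$ and let $e$ be a unit vector. Slicing along lines parallel to $e$ gives

$$a(t):=\mathrm{Vol}\big(B(0,1)\setminus B(te,1)\big)=\int_{-1}^1\min\big\{|t|,\,2\sqrt{1-s^2}\big\}\,ds=2|t|+o(|t|).$$

*Example 3.4.* Take $m=1$, $A=B(0,1)$, $r=1$, and $x_1=te$. Then $G=a(t)$ is not differentiable at $t=0$, where (i) holds and (ii) fails.

*Example 3.5.* Take $m=2$, $A=B(0,3)$, $r=1$, $x_1=0$, and $x_2=te$ with $|t|<1$. Then $G=8\pi-a(t)$ is not differentiable at $t=0$, where (ii) holds and (i) fails.

## 4. Construction of a mapping for perturbations of the centers and the radii.

Mappings between the original and the perturbed domains remain useful for other shape functionals. We obtain them by gluing local velocity fields and taking the flow. This is the classical argument behind the theorems of Ehresmann [9] and Thom [12]. The transport of a minimum of smooth functions is also used in [11].

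**Assumption 4.1.** The set $A$ is open. For each $p\in\partial\Omega$, those members of the list $S_1,\dots,S_m,\partial A$ that contain $p$ are $C^2$ hypersurfaces near $p$, and their normals at $p$ are linearly independent.

**Theorem 4.2.** *Under Assumption 4.1, fix $(\delta\boldsymbol x,\delta\boldsymbol r)$ and let $\Omega_t:=\Omega(\boldsymbol x+t\delta\boldsymbol x,\boldsymbol r+t\delta\boldsymbol r)$. There are $t_0>0$ and bi-Lipschitz $C^1$ diffeomorphisms $T_t$ of $\mathbb R^d$, $t\in[0,t_0]$, such that $T_t(\Omega)=\Omega_t$ and $T_t(A)=A$. Consequently, $T_t$ maps $\partial\Omega$, $\Omega\cap A$, and $\partial(\Omega\cap A)$ onto $\partial\Omega_t$, $\Omega_t\cap A$, and $\partial(\Omega_t\cap A)$, respectively.*

*Proof.* We consider only times so small that the radii stay positive. Set

$$\phi_j(t,z):=\|z-x_j-t\delta x_j\|^2-(r_j+t\delta r_j)^2,\qquad\phi:=\min_j\phi_j.$$

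Then $\Omega_t=\{\phi(t,\cdot)<0\}$ and $\partial\Omega=\{\phi(0,\cdot)=0\}$.

For $p\in\partial\Omega$, let $J_p:=\{j\mid p\in S_j\}$. Choose $t_p>0$ and an open neighborhood $U_p$ of $p$ such that only indices in $J_p$ attain the minimum on $[0,t_p]\times U_p$. If $p\notin\partial A$, take $U_p$ disjoint from $\partial A$. If $p\in\partial A$, take $U_p$ so that $\partial A\cap U_p$ is the zero set of a $C^2$ function $\psi_p$ with nonvanishing gradient. Consider the linear equations in $V$

$$\nabla\phi_j\cdot V=-\partial_t\phi_j\quad(j\in J_p),\qquad\nabla\psi_p\cdot V=0\quad(\text{if }p\in\partial A),$$

written as $MV=b$. The rows of $M$ are independent at $(0,p)$. After shrinking $t_p$ and $U_p$, the field $V_p:=M^\top(MM^\top)^{-1}b$ is therefore a $C^1$ solution on $[0,t_p]\times U_p$.

Cover $\partial\Omega$ by finitely many $U_p$. Take smooth functions $\eta_p$, compactly supported in these sets, whose sum is $1$ on an open neighborhood $W$ of $\partial\Omega$. By compactness, there is a positive $t_0\le\min_pt_p$ such that all zeros of $\phi(t,\cdot)$ lie in $W$ for $t\in[0,t_0]$. The field $V:=\sum_p\eta_pV_p$ is $C^1$ with compact support, so its flow $T_t$ consists of bi-Lipschitz $C^1$ diffeomorphisms.

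On $[0,t_0]\times W$, every index $j$ attaining the minimum satisfies $\partial_t\phi_j+V\cdot\nabla\phi_j=0$, because $j\in J_p$ whenever $\eta_p\neq0$ at the point considered. Fix $z$ and let $f(t):=\phi(t,T_t(z))$. As a minimum of finitely many $C^1$ functions, $f$ is Lipschitz, and almost everywhere its derivative is that of a function attaining the minimum. Hence $f$ is constant on every interval on which $T_t(z)\in W$, and in particular near each of its zeros. The zero set of $f$ is thus open and closed in $[0,t_0]$. So the sign of $f$ is constant, which proves $T_t(\Omega)=\Omega_t$.

Finally, $V$ vanishes outside the chosen sets $U_p$, and inside them it is tangent to the $C^2$ hypersurface $\partial A$. By uniqueness for ordinary differential equations, a trajectory either stays in $\partial A$ or never meets it. Since $A$ is open, $\chi_A$ is constant along the trajectory in both cases. Thus $T_t(A)=A$. ∎

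*Remark 4.3.* Theorem 4.2 contains the three mapping theorems of [2]. We read "smooth" there as at least $C^2$, which the proofs in [2] also require.

- For [2, Thm. 3.3], on dilations of $\Omega$ under (H1), take $A=\emptyset$.
- For [2, Thm. 3.6], on translations of one ball compatible with a set $E$, take $m=1$ and $A=E$.
- For [2, Thm. 3.8], on dilations within $A$ under (H1) and (H2), note that a point of $\partial\Omega$ on two circles is a corner of $\partial\Omega$. By (H2) it is not on $\partial A$. Each point of $\partial\Omega\cap\partial A$ thus lies on one circle, which crosses $\partial A$ transversally there, and Assumption 4.1 holds.

## 5. Conclusions.

The gradient formula of [2] follows from one computation in polar coordinates, which treats centers and radii together in every dimension $d\ge2$. For a Borel region of finite volume, it requires only distinct balls and $\sigma(\partial\Omega\cap\partial A)=0$. Transversality is used only for the separate construction of the mappings. Second derivatives are not addressed here: the intersection points discarded in Step 3 do contribute to the Hessian [3].
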